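# A short proof of the path characterization for constrained functional parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabi, Hejazi, van der Laan and Benkeser characterize the minimizers of a penalized risk by a gradient equation and, equivalently, by a differential equation in the Lagrange multiplier. We prove their theorem from one expansion: to first order, the change in the penalized gradient along a curve is an invertible linear image of the error of an Euler step. Both implications follow, as does differentiability of the path. The proof needs no multiplier lemma, constraint qualification, convexity, implicit function theorem, or theory of differential equations. We also give elementary proofs that the path reaches the constrained parameter and that the plug-in estimator has the limiting risk and constraint value found by those authors.

## 1 Introduction

A prediction function is often required to meet a side condition, such as a null causal effect or equal risk in two groups. One way to enforce the condition is to add a multiple of the constraint to the risk and follow the minimizer as the multiplier varies. Nabi, Hejazi, van der Laan and Benkeser (2024), henceforth NHVB, develop this approach in infinite-dimensional models and call the resulting curve the *constraint-specific path*. Their main theorem (Theorem 1) describes the path in two ways. A gradient equation leads to closed-form estimators, and a differential equation leads to recursive ones.

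In numerical analysis, replacing a family of equations by an initial value problem goes back to Davidenko (1953). The textbook treatment obtains a differentiable branch from the implicit function theorem and differentiates along it. For the converse, it observes that the residual is constant along solutions (Ortega and Rheinboldt, 1970, Section 7.5). In optimization, Everett (1963) showed that a feasible minimizer of a Lagrangian solves the constrained problem, with no smoothness required.

In statistics and machine learning, the same differential equation underlies algorithms for regularization paths (Zhou and Wu, 2014). Zhu and Liu (2021) prove the equivalence for finite-dimensional ridge penalties and convex losses with continuous Hessian, and identify differentiability of the path as the main issue. Liu and Grigas (2023) allow general strongly convex penalties, using Lipschitz Hessians and a uniqueness theorem for differential equations. Jo (2026) treats a related continuation equation by the implicit function theorem. NHVB work with pathwise derivatives. Their argument takes differentiability of the path for granted and derives one of the two implications.

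This paper proves the equivalence in a single step. The ingredients are classical. Tracking the residual comes from continuation methods, and our handling of the remainder is the usual device for differentiating an inverse function (Rudin, 1976, Theorem 9.24). Subtracting the gradient equations at two multipliers also appears in the supplement of NHVB.

Our contributions are the following. (i) *One expansion for the whole equivalence.* It gives differentiability of the path and both implications, without continuity of the Hessian. (ii) *A direct link to the constrained parameter.* We correct the statement of the multiplier lemma of NHVB and prove it by the intermediate value theorem. (iii) *A short proof of the plug-in guarantees.* We obtain their Theorem 3 by continuity, in place of a term-by-term expansion.

## 2 Statistical estimation problem

***Unconstrained parameter.*** Let $O=(Z,Y)\sim P_0$, and let $\mathbf\Psi$ be a set of functions of $Z$. A loss $L$ defines the risk $R(\psi)=P_0L(\psi)$, whose minimizer over $\mathbf\Psi$ is $\psi_0$. Since $P_0$ is fixed, we omit it from subscripts.

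***Constrained parameter.*** Given $\Theta:\mathbf\Psi\to\mathbb R$, the target $\psi_0^*$ minimizes $R$ subject to $\Theta=0$. Put
$$F_\lambda=R+\lambda\Theta,\qquad \psi_{0,\lambda}=\arg\min_{\psi\in\mathbf\Psi}F_\lambda(\psi).$$
As in NHVB, this minimizer is taken to be well defined. We require this for $\lambda$ in a nondegenerate interval $I$ containing $0$; they take $I=\mathbb R$. The curve $\lambda\mapsto\psi_{0,\lambda}$ is the constraint-specific path, and $\psi_{0,0}=\psi_0$.

## 3 Methods

### 3.1 Theoretical preliminaries

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2=L^2(P_{0,Z})$. We regard $\mathbf\Psi$ as a subset of a normed space $(E,\|\cdot\|)$ continuously embedded in $L^2$. The choice $E=L^2$ is the setting of NHVB, and $E=L^\infty$ is convenient for cross-entropy.

A *path through* $\psi$ is a map $\delta\mapsto\gamma_\delta\in\mathbf\Psi$, defined near $0$ and differentiable at $0$, with $\gamma_0=\psi$. Its *direction* is its derivative at $0$. The tangent space $\mathbb T(\psi)$ is the closed linear span in $L^2$ of all such directions.

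### 3.2 Assumptions

NHVB make two named assumptions.

**(A1)** For each $\psi$ there are *canonical gradients* $D_R(\psi),D_\Theta(\psi)\in\mathbb T(\psi)$ such that, along every path through $\psi$ with direction $h$, the derivatives of $R$ and $\Theta$ at $0$ are $\langle D_R(\psi),h\rangle$ and $\langle D_\Theta(\psi),h\rangle$.

**(A2)** If $\psi_0^*\ne\psi_0$, then $D_\Theta(\psi_0^*)\neq0$ almost surely.

We use (A2) only in Section 3.4. Write
$$G_\lambda=D_R+\lambda D_\Theta .$$
For the differential equation, NHVB also assume that $G_\lambda$ has an invertible derivative $\dot D_\lambda(\psi)$ with respect to $\psi$. They do not specify the kind of derivative, so we adopt a weak one.

Call a curve $\varphi:I\to\mathbf\Psi$ *regular* if the gradients along it lie in $E$ and the following holds at every $\lambda\in I$. The operator $\dot D_\lambda(\varphi_\lambda)$ is bounded on $E$ with bounded inverse and, writing $\Delta=\varphi_{\lambda+\epsilon}-\varphi_\lambda$, as $\epsilon\to0$,
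$$
\begin{aligned}
G_\lambda(\varphi_{\lambda+\epsilon})-G_\lambda(\varphi_\lambda)&=\dot D_\lambda(\varphi_\lambda)\Delta+o(\|\Delta\|+|\epsilon|),\\
D_\Theta(\varphi_{\lambda+\epsilon})-D_\Theta(\varphi_\lambda)&=o(1).
\end{aligned}\tag{1}
$$

Condition (1) adds nothing to what NHVB use. Their curve is differentiable and both gradients obey the chain rule along it, which gives (1) with remainder $o(|\epsilon|)$ in the first line. Condition (1) also holds for every merely continuous curve when the gradients are Fréchet differentiable.

### 3.3 Characterizing the constraint-specific path

***The gradient equation.*** Along any path through $\psi_{0,\lambda}$, the function $F_\lambda$ is smallest at $\delta=0$. By (A1), $G_\lambda(\psi_{0,\lambda})$ is therefore orthogonal to every direction. It also lies in their closed span, so it is zero.

***The differential equation.*** Let $\varphi$ be a regular curve with $\varphi_0=\psi_0$. Its residual $r(\lambda)=G_\lambda(\varphi_\lambda)$ vanishes at $0$, as just shown. Fix $\lambda$ and put
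$$H=\dot D_\lambda(\varphi_\lambda),\qquad v=-H^{-1}D_\Theta(\varphi_\lambda),\qquad e=\varphi_{\lambda+\epsilon}-\varphi_\lambda-\epsilon v .$$
Thus $e$ is the error of an Euler step with velocity $v$. Since $G_{\lambda+\epsilon}=G_\lambda+\epsilon D_\Theta$ and $\Delta=e+\epsilon v$, condition (1) gives
$$
\begin{aligned}
r(\lambda+\epsilon)-r(\lambda)&=G_\lambda(\varphi_{\lambda+\epsilon})-G_\lambda(\varphi_\lambda)+\epsilon D_\Theta(\varphi_{\lambda+\epsilon})\\
&=He+o(\|e\|+|\epsilon|).
\end{aligned}\tag{2}
$$

If $r\equiv0$, applying $H^{-1}$ gives $\|e\|\le\eta\,(\|e\|+|\epsilon|)$ with $\eta\to0$. Hence $e=o(|\epsilon|)$, which says that $\varphi$ is differentiable at $\lambda$ with derivative $v$.

Conversely, if $e=o(|\epsilon|)$ at every $\lambda$, then (2) gives $r'\equiv0$, so $r\equiv r(0)=0$.

We have proved the following.

**Theorem 1.** *Assume (A1).*

*(i) The constraint-specific path $\varphi_\lambda=\psi_{0,\lambda}$ satisfies*
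$$D_R(\varphi_\lambda)+\lambda D_\Theta(\varphi_\lambda)=0\qquad\text{for all }\lambda\in I.\tag{3}$$

*(ii) A regular curve with $\varphi_0=\psi_0$ satisfies (3) if and only if it is differentiable and*
$$\frac{d}{d\lambda}\varphi_\lambda=-\{\dot D_\lambda(\varphi_\lambda)\}^{-1}D_\Theta(\varphi_\lambda)\qquad\text{for all }\lambda\in I.\tag{4}$$
*In particular, the constraint-specific path solves (4) whenever it is regular.*

This is Theorem 1 of NHVB, with (A2) removed.

One might read "invertible" only algebraically, with $H$ defined on $\mathbb T(\varphi_\lambda)$ and possibly unbounded. That reading is also covered, for differentiable curves along which the chain rule holds. Dividing the first line of (2) by $\epsilon$ and passing to the limit gives $r'=H(\varphi'-v)$. The equivalence then follows from injectivity of $H$.

### 3.4 Recovering the constrained parameter

NHVB explain after their theorem that the characterization is a first-order one, and that minimality needs further conditions. Indeed, a regular solution of (3) and (4) can fail to consist of minimizers (Appendix A.2). A continuous Hessian near the path rules this out.

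**Corollary 1.** *Assume (A1) and that the constraint-specific path is regular. Suppose each $\psi_{0,\lambda}$ has a neighborhood in $E$, contained in $\mathbf\Psi$, on which $D_R$ and $D_\Theta$ are continuously Fréchet differentiable as maps into $E$. Then the path is the only continuous solution of (3), and the only regular solution of (4), that starts at $\psi_0$.*

Appendix A.1 gives conditions under which the gradient equation at a single $\lambda$ already identifies the minimizer.

It remains to locate $\psi_0^*$ on the path. Lemma 1 of NHVB does so by minimizing $F_\lambda(\psi)$ jointly in $(\psi,\lambda)$. That infimum is $-\infty$ unless $\Theta\equiv0$, so we restate the result.

**Lemma 1.** *If $\Theta(\psi_{0,\lambda_0})=0$, then $\psi_{0,\lambda_0}$ is the unique constrained minimizer. Such a $\lambda_0$ exists if $I=\mathbb R$, a constrained minimizer exists, (A1) and (A2) hold, and the path is differentiable. By Theorem 1, the last condition holds for a regular path.*

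Both results are proved in Appendix B.

### 3.5 On several constraints and inequalities

With equality constraints $\Theta_1,\dots,\Theta_d$ and inequality constraints $\Theta_{d+1},\dots,\Theta_{d+m}$, let $\lambda$ range over $\mathbb R^d\times[0,\infty)^m$ and put $F_\lambda=R+\sum_j\lambda_j\Theta_j$. In (2), read $\epsilon D_\Theta$ as $\sum_j\epsilon_jD_{\Theta_j}$ and $\epsilon v$ as $\sum_j\epsilon_jv_j$, where $v_j=-H^{-1}D_{\Theta_j}(\varphi_\lambda)$. The proof is otherwise unchanged, because a function with zero derivative on a convex set is constant. Thus a regular family starting at $\psi_0$ satisfies the gradient equation if and only if it is differentiable with $\partial\varphi_\lambda/\partial\lambda_j=v_j$ for every $j$.

## 4 Linear constraints with closed-form solutions

Let $\Theta(\psi)=\langle\kappa_0,\psi\rangle$ with $0\ne\kappa_0\in L^2$. Take squared error loss, with $P_0Y^2<\infty$ and $\mathbf\Psi=L^2$. Then $R(\psi)=R(\psi_0)+\|\psi-\psi_0\|_2^2$, and completing the square gives $\psi_{0,\lambda}=\psi_0-\lambda\kappa_0/2$. By the first part of Lemma 1,
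$$\psi_0^*=\Pi\psi_0,\qquad\text{where}\quad\Pi\psi=\psi-\frac{\Theta(\psi)}{P_0\kappa_0^2}\,\kappa_0 .$$
This formula appears in NHVB and in Nabi and Benkeser (2024). The map $\Pi$ is the orthogonal projection onto $\{\Theta=0\}$.

### 4.1 Limiting risk and constraint value

Let $\psi_n$ and $\kappa_n$ be estimates of $\psi_0$ and $\kappa_0$. Let $\Theta_n=\Theta_n(\psi_n)$ be the estimated constraint value, and let $P_n$ be the empirical distribution. The plug-in estimator is
$$\psi_n^*=\psi_n-\frac{\Theta_n}{P_n\kappa_n^2}\,\kappa_n .$$

**Theorem 2.** *Suppose $P_n\kappa_n^2\to P_0\kappa_0^2$, all limits being in probability.*

*(i) If $\psi_n\to\psi_0$ and $\kappa_n\to\kappa_0$ in $L^2$, and $\Theta_n\to\Theta(\psi_0)$, then $R(\psi_n^*)\to R(\psi_0^*)$.*

*(ii) Let $\kappa_0$ be bounded and $\tilde\psi\in\mathbf\Psi$. If $\psi_n\to\tilde\psi$ and $\kappa_n\to\kappa_0$ in $L^1$, and $\Theta_n\to\Theta(\tilde\psi)$, then $\Theta(\psi_n^*)\to0$.*

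This is Theorem 3 of NHVB, with the regularity conditions of their appendix written out and their condition C6 in the form used there. The proof is in Appendix B.3.

### 4.2 Example: cross-entropy risk

Take $E=L^\infty$, and let $\mathbf\Psi$ consist of the functions with values in $(0,1)$ that are bounded away from both endpoints. Suppose $\psi_0(Z)=P_0(Y=1\mid Z)$ belongs to $\mathbf\Psi$ and $\kappa_0$ is bounded. Then
$$G_\lambda(\psi)=\frac{\psi-\psi_0}{\psi(1-\psi)}+\lambda\kappa_0 .$$
This map is continuously differentiable on $\mathbf\Psi$. Its derivative is multiplication by the bounded function $\psi_0/\psi^2+(1-\psi_0)/(1-\psi)^2\ge1$, and so is invertible.

With $a=\lambda\kappa_0$, equation (3) says that $\varphi_\lambda$ is pointwise a root of $at^2-(1+a)t+\psi_0$. This polynomial is positive at $0$ and negative at $1$. Its only root in between is
$$\varphi_\lambda=\frac{2\psi_0}{1+a+\{(1+a)^2-4a\psi_0\}^{1/2}} .$$
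The root is a smooth function of $(a,\psi_0)\in\mathbb R\times(0,1)$. Hence $\varphi$ is a continuous curve in $\mathbf\Psi$, and is regular. Since $F_\lambda$ is strictly convex, $\varphi$ is the constraint-specific path. By Corollary 1, it is the only regular solution of (4) starting at $\psi_0$.

## 5 Discussion

The simplification concerns the equivalence in Theorem 1(ii). Part (i) is Fermat's rule, and our proof of it is the standard one. The chain-rule computation in NHVB is also brief, but it gives one implication for a path already known to be differentiable. Completing it by the implicit function theorem requires a continuous Hessian on an open set, and the route of Liu and Grigas requires a Lipschitz Hessian. Expansion (2) is about as long as the chain-rule computation alone, proves the entire equivalence, and uses information only along the curve.

Like NHVB, we take the existence of the penalized minimizers as given. Identifying an arbitrary solution of (4) with these minimizers goes beyond the first-order statement. For that we have assumed convexity or a continuous Hessian, and Appendix A.2 shows that invertibility along the curves is not enough.

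## References

Ball, J. M. (1980). Strict convexity, strong ellipticity, and regularity in the calculus of variations. *Math. Proc. Cambridge Philos. Soc.* 87, 501–513.

Davidenko, D. F. (1953). On a new method of numerical solution of systems of nonlinear equations. *Dokl. Akad. Nauk SSSR* 88, 601–602.

Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11, 399–417.

Jo, H. (2026). From nonsmooth minima to smooth branches via heat kernel regularization. arXiv:2604.05372.

Liu, H. and Grigas, P. (2023). New methods for parametric optimization via differential equations. arXiv:2306.08812.

Nabi, R. and Benkeser, D. (2024). Fair risk minimization under causal path-specific effect constraints. arXiv:2408.01630.

Nabi, R., Hejazi, N. S., van der Laan, M. J. and Benkeser, D. (2024). Statistical learning for constrained functional parameters in infinite-dimensional models. arXiv:2404.09847.

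Ortega, J. M. and Rheinboldt, W. C. (1970). *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press.

Rudin, W. (1976). *Principles of Mathematical Analysis*, 3rd ed. McGraw-Hill.

Zhou, H. and Wu, Y. (2014). A generic path algorithm for regularized statistical estimation. *J. Amer. Statist. Assoc.* 109, 686–699.

Zhu, Y. and Liu, R. (2021). An algorithmic view of $\ell_2$ regularization and some path-following algorithms. *J. Mach. Learn. Res.* 22. arXiv:2107.03322.

# Supplementary Materials

Appendix A examines when the first-order equations imply minimality. Appendix B gives the remaining proofs. Neither is used in the proof of Theorem 1.

## A Additional methodological details

### A.1 Second-order conditions

**Proposition A.** *Assume (A1), let $\mathbf\Psi$ be open and convex in $E$, and fix $\lambda\in I$. Then $\psi_{0,\lambda}$ is the only zero of $G_\lambda$ in either of the following cases:*

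*(a) $F_\lambda$ is convex;*

*(b) $E=L^2$, and $G_\lambda$ has a continuous Fréchet derivative that is invertible at every point of $\mathbf\Psi$.*

*Proof.* (a) If $G_\lambda(\varphi)=0$, then $F_\lambda(\psi)\ge F_\lambda(\varphi)+\langle G_\lambda(\varphi),\psi-\varphi\rangle=F_\lambda(\varphi)$ for every $\psi$. So $\varphi$ is the minimizer.

(b) Here $F_\lambda$ is twice continuously differentiable, so its Hessian $\dot D_\lambda(\psi)$ is self-adjoint. The number $m(\psi)=\inf_{\|h\|=1}\langle\dot D_\lambda(\psi)h,h\rangle$ is the least point of its spectrum, and so is never zero. It is continuous in $\psi$ and nonnegative at the minimizer. Since $\mathbf\Psi$ is connected, $m>0$ everywhere. Thus $F_\lambda$ is convex and (a) applies. ∎

Case (b) is a smooth relative of the convexity criterion of Ball (1980).

### A.2 A solution that leaves the path

Let $Z=\pm1$ with equal probabilities and write $\psi(z)=x+yz$, so that $\mathbf\Psi=L^2$ is the Euclidean plane. Choose a smooth $w:\mathbb R\to\mathbb R$, positive except at $0$, such that
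$$w(t)=t^2\ \text{ for }t\notin(\tfrac12,\tfrac32),\qquad w(1)=1,\quad w'(1)=0,\quad w''(1)>0 .$$
Using a loss that does not depend on the observation, set
$$R(x,y)=\tfrac12x^2+x^4w(y/x^2)\quad(x\neq0),\qquad R(0,y)=y^2,\qquad\Theta(x,y)=1-x .$$

The function $R-x^2/2-y^2$ is supported in $\{x^2/2\le y\le3x^2/2\}$ and is smooth away from the origin. It is $O(x^4)$, and its gradient is $O(x^2)$. Hence $D_R$ exists and is Fréchet differentiable everywhere, with derivative $\operatorname{diag}(1,2)$ at every point of the line $y=0$. Also $D_\Theta$ is the constant function $-1$. So (A1) and (A2) hold, and the constraint-specific path $\psi_{0,\lambda}=(\lambda,0)$ is regular.

Now let $x=x(\lambda)$ solve $x+4x^3=\lambda$, and put $\varphi_\lambda=(x,x^2)$. This is a smooth curve with $\varphi_0=\psi_0$. Where $x\ne0$, use the coordinates $(x,t)$ with $t=y/x^2$, in which
$$F_\lambda=\tfrac12x^2+x^4w(t)+\lambda(1-x).$$
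At $(x(\lambda),1)$ the gradient vanishes, and the Hessian $\operatorname{diag}\{1+12x^2,\ x^4w''(1)\}$ is invertible. Being a nondegenerate critical point does not depend on the coordinates. Thus $\varphi$ is regular and solves (3), hence also (4). Yet $\varphi_\lambda\ne\psi_{0,\lambda}$ for every $\lambda\ne0$.

## B Proofs

### B.1 Proof of Corollary 1

By Theorem 1, the path is continuous, and every regular solution of (4) starting at $\psi_0$ is a continuous solution of (3). Let $\varphi$ be any continuous solution of (3) starting at $\psi_0$. The set $J=\{\lambda:\varphi_\lambda=\psi_{0,\lambda}\}$ is closed in $I$ and contains $0$.

Take $\lambda\in J$ and put $H=\dot D_\lambda(\psi_{0,\lambda})$. There is a ball about $\psi_{0,\lambda}$ on which $\|\dot D_\mu-H\|\le1/(2\|H^{-1}\|)$ for all $\mu$ near $\lambda$. For $\mu$ near enough, $\varphi_\mu$ and $\psi_{0,\mu}$ are both zeros of $G_\mu$ in this ball. Let $u$ be their difference. The mean value inequality for $G_\mu-H$ gives
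$$\|u\|\le\|H^{-1}\|\,\|Hu\|\le\tfrac12\|u\|,$$
so $u=0$. Thus $J$ is also open in $I$, and $J=I$. ∎

### B.2 Proof of Lemma 1

The first assertion is Everett's observation. On $\{\Theta=0\}$ we have $R=F_{\lambda_0}$, and the unique minimizer of $F_{\lambda_0}$ belongs to that set.

For the second, take $\lambda_0=0$ if $\psi_0^*=\psi_0$. Otherwise $D_\Theta(\psi_0^*)\ne0$ by (A2), so $\Theta$ crosses zero with nonzero slope along some path through $\psi_0^*$. Hence there are $\psi_\pm\in\mathbf\Psi$ with $\Theta(\psi_-)<0<\Theta(\psi_+)$.

Let $\theta(\lambda)=\Theta(\psi_{0,\lambda})$, which is differentiable by (A1). From $F_\lambda(\psi_{0,\lambda})\le F_\lambda(\psi_\pm)$ and $R(\psi_{0,\lambda})\ge R(\psi_0)$ we get
$$\lambda\theta(\lambda)\le R(\psi_\pm)-R(\psi_0)+\lambda\Theta(\psi_\pm).$$
Using $\psi_-$ shows that $\theta(\lambda)<0$ for large positive $\lambda$. Using $\psi_+$ shows that $\theta(\lambda)>0$ for large negative $\lambda$. So $\theta$ has a zero. ∎

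### B.3 Proof of Theorem 2

Take $p=2$ and $\tilde\psi=\psi_0$ in (i), and $p=1$ in (ii). The map $(\psi,c,\kappa)\mapsto\psi-c\kappa$ is continuous from $L^p\times\mathbb R\times L^p$ to $L^p$, and $\Theta_n/P_n\kappa_n^2\to\Theta(\tilde\psi)/P_0\kappa_0^2$. Hence $\psi_n^*\to\Pi\tilde\psi$ in $L^p$, in probability.

Part (i) follows because $R$ is continuous on $L^2$ and $\Pi\psi_0=\psi_0^*$. Part (ii) follows because $\Theta$ is continuous on $L^1$ when $\kappa_0$ is bounded, and $\Theta(\Pi\tilde\psi)=0$. ∎
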